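\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}

\title{How Many Belief Statements at a Time Decide\\ Common Meta-certainty of a Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How can one check that players are commonly certain of the model that generates their beliefs? Fukuda (2021) showed that it suffices for each statement ``player $i$ believes (does not believe) $E$'' to be common belief whenever it is true, provided that all players' beliefs are truthful, or all are consistent and countably conjunctive. This paper treats monotone beliefs that need not have any of these properties. The $k$-test asks that each conjunction of $k$ such statements be common belief whenever it is true. The test is equivalent to common certainty if, at each state, (i) some player has no $k+2$ disjoint events all of whose pairwise unions she believes, and (ii) some player's beliefs contain no free ultrafilter on a sequence of disjoint events. The number $k+2$ is optimal, and (ii) cannot be dropped. The case $k=1$ contains Fukuda's theorem. The paper then solves the problem exactly for $p_i$-beliefs derived from countably additive, not necessarily introspective, types. The $k$-test characterizes common certainty in all such models if and only if $\max_i p_i$ exceeds $2/3$ when $k=1$, exceeds $1/2$ when $k=2$, and exceeds $2/(k+3)$ when $k\geq3$.
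\end{abstract}

\section{Introduction}

Since Aumann \cite{Aumann76,Aumann99}, models of interactive beliefs have come with the informal understanding that the model is transparent to the players. Fukuda \cite{F21,F25} turned this understanding into a property that a model may or may not have. He regards the map from states to the players' beliefs as a signal. The players are commonly (meta-)certain of the model if every true assertion about that signal is common belief.

These assertions form a $\sigma$-algebra, so one would like to check only the simplest of them. Call ``player $i$ believes $E$'' and its negation \emph{belief statements}. The main theorem of \cite{F21} says that common certainty holds exactly when each belief statement is common belief whenever it is true. It assumes that every player satisfies Truth Axiom, or that every player satisfies Consistency and Countable Conjunction. Belief with probability at least $p<1$ typically violates both assumptions.

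This paper asks how far the characterization extends, and what replaces it where it fails. Say that a model passes the \emph{$k$-test} if every conjunction of $k$ belief statements is common belief whenever it is true. Fukuda's condition is the $1$-test. As in \cite{F21}, beliefs are monotone throughout.

The first main result, Theorem \ref{thm:main}, uses two properties of a player's beliefs at a state. Her \emph{spread} is the largest number of disjoint events such that she believes the union of any two. She is \emph{tame} if her beliefs contain no free ultrafilter on a sequence of disjoint events. If at each state some player has spread at most $k+1$ and some player is tame, then common certainty is equivalent to the $k$-test. The bound $k+1$ is optimal, and tameness cannot be omitted.

Already for $k=1$, this strengthens Fukuda's theorem in three ways. His two hypotheses are replaced by a single weaker one, which involves no closure under conjunction. The hypothesis is needed for one player only, who may vary with the state. Finally, Countable Conjunction can be weakened to Finite Conjunction under a mild regularity condition, although not in general. For $k\geq2$, the theorem also covers models in which the $1$-test gives the wrong answer.

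The second main result, Theorem \ref{thm:prob}, concerns players who believe an event when they assign it probability at least $p_i>0$. Types are countably additive and are not assumed to be introspective. The $k$-test characterizes common certainty in every such model if and only if $\max_i p_i$ exceeds the $k$-th term of
\[
\frac23,\quad \frac24,\quad \frac26,\quad \frac27,\quad \frac28,\quad\ldots
\]
Thus Fukuda's criterion is valid precisely above $2/3$, and every profile of positive thresholds admits a test of finite order. The value $2/5$ is missing from the list. Theorem \ref{thm:main} gives the exact threshold for $k\leq2$, while $k\geq3$ needs a further combinatorial argument.

The closest work is \cite{F21}, from which the framework and the notion of certainty are taken. The abstract of the journal version \cite{F25} reports the same characterization; the hypotheses and numbering quoted here are those of \cite{F21}. Gilboa \cite{Gilboa} gave an earlier, syntactic treatment of common knowledge of a model. The notions of $p$-belief and of common belief through evident events are due to Monderer and Samet \cite{MS}. The link between introspective knowledge and algebras of events is studied in \cite{Samet10,F19}, and certainty of one's own probabilities in \cite{Samet97}. Joint consistency of a bounded number of beliefs is studied as a substitute for conjunction by Klein, Gratzl, and Roy \cite{KGR}. Spread at most two is such a condition. The finite examples below are variants of Kyburg's lottery \cite{Kyburg}. The observation that free ultrafilters are irregular sets goes back to Sierpi\'nski \cite{Sierpinski}.

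Section \ref{sec:frame} sets out the framework. Section \ref{sec:short} shows how to shorten conjunctions of belief statements. Section \ref{sec:main} characterizes common certainty, and Section \ref{sec:prob} finds the thresholds for probabilistic beliefs. The Appendix contains the proofs.

\section{Framework}\label{sec:frame}

Section \ref{sec:model} defines a belief model, common certainty, and the $k$-test. Section \ref{sec:properties} introduces spread and tameness.

\subsection{A Belief Model}\label{sec:model}

Fix a non-empty finite set $I$ of players. A \emph{belief model} consists of a non-empty measurable space $(\Omega,\D)$ and operators $B_i:\D\to\D$, $i\in I$. Members of $\D$ are \emph{events}, and $i$ \emph{believes} $E$ at $\omega$ if $\omega\in B_i(E)$. Each operator is monotone: $B_i(E)\subseteq B_i(F)$ whenever $E\subseteq F$. Write $\neg E=\Omega\setminus E$ and $B_I(E)=\bigcap_{i\in I}B_i(E)$.

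An event $F$ is (publicly) \emph{evident} if $F\subseteq B_I(F)$. The set $C(E)$ on which $E$ is \emph{common belief} is the union of the evident events contained in $B_I(E)$. Its measurability will not be needed. Two facts are immediate from the definitions and monotonicity.
\begin{itemize}
\item[(E1)] An event $F$ satisfies $F\subseteq C(F)$ if and only if it is evident.
\item[(E2)] An event that is a union of any family of evident events is evident.
\end{itemize}

Player $i$'s \emph{qualitative-type mapping} $t_i:\Omega\to\{0,1\}^{\D}$ is given by $t_i(\omega)(E)=1$ if and only if $\omega\in B_i(E)$. With the product $\sigma$-algebra on its codomain, it generates $\T_i=\sigma(\{B_i(E)\mid E\in\D\})$. The profile $(t_i)_{i\in I}$ generates $\T=\sigma(\bigcup_{i}\T_i)$.

A (belief) \emph{statement} is an event of the form $B_i(E)$ or $\neg B_i(E)$. It is \emph{true} at the states it contains and \emph{false} at the others. For $k\geq1$, a \emph{$k$-conjunction} is an intersection of $k$ statements. These need not be distinct and may concern different players.

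\begin{defi}
The players are \emph{commonly certain of the model} if $F\subseteq C(F)$ for every $F\in\T$. The model \emph{passes the $k$-test} if $F\subseteq C(F)$ for every $k$-conjunction $F$.
\end{defi}

Common certainty implies every test, and the $(k+1)$-test implies the $k$-test. The $1$-test reads
\begin{equation}\label{eq:one}
B_i(E)\subseteq C(B_i(E))\quad\text{and}\quad \neg B_i(E)\subseteq C(\neg B_i(E))\qquad(i\in I,\ E\in\D).
\end{equation}

In \cite{F21}, certainty of the profile is checked one mapping at a time, that is, on $\bigcup_i\T_i$. That requirement lies between \eqref{eq:one} and common certainty as defined here, so all three agree whenever the $1$-test suffices. Every counterexample below violates the requirement of \cite{F21} as well.

The leading example is a \emph{$(p_i)$-belief model}, where $p_i\in(0,1]$ for each $i$. Player $i$ has a countably additive probability $\tau_i(\omega)$ on $\D$ at each state, $\tau_i(\cdot)(E)$ is measurable for each $E$, and
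\[
B_i(E)=\{\omega\mid \tau_i(\omega)(E)\geq p_i\}.
\]
No introspection is imposed on $\tau_i$, because introspection is part of what is being tested.

\subsection{Properties of Beliefs}\label{sec:properties}

The following properties are standard, and none is assumed unless stated. \emph{Truth Axiom} is $B_i(E)\subseteq E$. \emph{Consistency} is $B_i(E)\cap B_i(\neg E)=\emptyset$. \emph{Finite} (\emph{Countable}) \emph{Conjunction} says that the events believed at a state are closed under non-empty finite (countable) intersections. \emph{Positive} and \emph{Negative Introspection} are $B_i(E)\subseteq B_i(B_i(E))$ and $\neg B_i(E)\subseteq B_i(\neg B_i(E))$.

For a sequence $(A_n)_{n\in\N}$ of events and $S\subseteq\N$, write $A_S=\bigcup_{n\in S}A_n$. An ultrafilter on $\N$ is \emph{free} if it contains every cofinite set.

\begin{defi}
Fix a player $i$ and a state $\omega$.
\begin{enumerate}
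\item The \emph{spread} $s_i(\omega)$ is the supremum of the integers $n\geq1$ for which there are pairwise disjoint, possibly empty, events $A_1,\dots,A_n$ with $\omega\in B_i(A_a\cup A_b)$ for all $a\neq b$.
\item Player $i$ is \emph{tame} at $\omega$ if there do not exist pairwise disjoint events $(A_n)_{n\in\N}$ and a free ultrafilter $\U$ on $\N$ with $\omega\in B_i(A_S)$ for all $S\in\U$.
\end{enumerate}
\end{defi}

The spread is the size of the largest lottery in which the player believes, of any two tickets, that one of them wins. The next proposition relates both notions to familiar ones.

\begin{prop}\label{prop:basic}
Fix a player $i$ and a state $\omega$.
\begin{enumerate}
\item One has $s_i(\omega)\leq2$ if and only if any three (not necessarily distinct) events that $i$ believes at $\omega$ have a common state. Consistency implies $s_i(\omega)\leq3$.
\item Player $i$ is tame at $\omega$ under either of the following conditions.
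\begin{enumerate}
\item Every decreasing sequence of events that she believes at $\omega$ has a non-empty intersection.
\item Her spread at $\omega$ is finite and, for every sequence of pairwise disjoint events, the set $\{S\mid\omega\in B_i(A_S)\}$ has the Baire property in $2^{\N}$ (for instance, it is Borel).
\end{enumerate}
\item If $B_i$ is a $p_i$-belief operator, then $s_i(\omega)\leq2/p_i$ and $i$ is tame at $\omega$.
\end{enumerate}
\end{prop}

Under Truth Axiom, or under Consistency and Countable Conjunction, any countably many events believed at a state have a non-empty intersection. Each hypothesis of \cite[Theorem 1]{F21} therefore makes every player tame, with spread at most two, at every state.

\section{When Can a Conjunction of Belief Statements Be Shortened?}\label{sec:short}

Without conjunctive beliefs, an intersection of evident events need not be evident. The approach taken here is to find, inside each long conjunction that is true at a state, a short conjunction that is also true there. The tool is the following observation:
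\begin{equation}\label{eq:absorb}
\text{if $F$ is evident and $\omega\notin B_i(F)$, then $F$ lies in the statement $B_i(F)$, which is false at $\omega$.}
\end{equation}
Thus a single statement can rule out a complicated event, as long as the event is evident and somebody fails to believe it.

\begin{defi}
A set is \emph{$k$-excluded} at $\omega$ if it lies in a union of at most $k$ statements that are false at $\omega$. The state $\omega$ is \emph{$k$-reducible} if every union of $k+1$ statements that are false at $\omega$ is $k$-excluded there.
\end{defi}

\begin{prop}\label{prop:finite}
Suppose that a belief model passes the $k$-test. If $s_i(\omega)\leq k+1$ for some player $i$, then $\omega$ is $k$-reducible.
\end{prop}

Repeated use of reducibility shortens any finite conjunction. Tameness extends this to countable conjunctions, and hence to all of $\T$.

\begin{prop}\label{prop:countable}
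Suppose that a belief model passes the $k$-test and that every state is $k$-reducible. Suppose also that, at each state, some player has finite spread and some player is tame. Then every event in $\T$ is a union of $k$-conjunctions.
\end{prop}

The conclusion is a relation among sets and does not refer to any particular player. By (E2), it makes every event in $\T$ evident to all players. This is why no assumption beyond monotonicity is needed for the remaining players.

\section{When Does the $k$-Test Characterize Common Certainty?}\label{sec:main}

The two propositions give the first main result.

\begin{thm}\label{thm:main}
Let $k\geq1$.
\begin{enumerate}
\item Suppose that, at each state of a belief model, some player has spread at most $k+1$ and some (possibly different) player is tame. Then the players are commonly certain of the model if and only if it passes the $k$-test. In that case, every event in $\T$ is a union of $k$-conjunctions, and $C=B_I$.
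\item For every $I$, the equivalence can fail if $k+1$ is replaced by $k+2$, even in a finite model in which all players satisfy the hypotheses. It can also fail without tameness, even if all players satisfy Consistency and Finite Conjunction.
\end{enumerate}
\end{thm}

Together with Proposition \ref{prop:basic}, the case $k=1$ immediately yields the following.

\begin{cor}\label{cor:one}
Suppose that at least one player in a belief model satisfies one of the following:
\begin{enumerate}
\item Truth Axiom;
\item Consistency and Countable Conjunction;
\item Consistency, Finite Conjunction, and the Baire condition of Proposition \ref{prop:basic}\,(2b) at every state;
\item her operator is a $p$-belief operator with $p>2/3$.
\end{enumerate}
Then the players are commonly certain of the model if and only if \eqref{eq:one} holds, and in that case $C=B_I$.
\end{cor}

Part (2) of \cite[Theorem 1]{F21} is the case in which all players satisfy the second condition. Part (1) is the case in which all satisfy the first. Indeed, \eqref{eq:one} then gives $B_j(E)\subseteq B_i(B_j(E))\subseteq B_i(E)$, so the operators coincide and satisfy both introspection properties. Conversely, identical introspective operators satisfy \eqref{eq:one}.

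The case $k=2$ also has a simple consequence. In a finite model, a consistent player is tame and has spread at most three. Hence the $2$-test decides common certainty in every finite model with one consistent player.

The next two examples establish Part (2) of Theorem \ref{thm:main}. In both, every subset is an event and all players have the same operator $B$.

\begin{exa}\label{ex:finite}
Let $\Omega=\{0,1,\dots,k+1\}$. Put $B(E)=\Omega$ if $|E|\geq2$, and $B(E)=E\setminus\{0\}$ otherwise. The players are tame by Proposition \ref{prop:basic}\,(2a). The singletons show that the spread is at least $k+2$. It is not larger. Among $k+3$ disjoint events one is empty, so each of the other $k+2$ would have to be believed. They would then be the singletons, but $\{0\}$ is never believed.

Every event other than $\{0\}$ is evident. A statement that is true at $0$ omits at most one state, so no $k$-conjunction equals $\{0\}$. The model therefore passes the $k$-test. Yet $\{0\}=\bigcap_{a\geq1}\neg B(\{a\})$ belongs to $\T_i$ and is not evident.
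\end{exa}

\begin{exa}\label{ex:ultra}
Let $\Omega=\N\cup\{\infty\}$ and let $\U$ be a free ultrafilter on $\N$. At $n\in\N$, the players believe $E$ when $n\in E$. At $\infty$, they believe $E$ when $E\cap\N\in\U$. The operator $B$ preserves complements and finite intersections, and $BB=B$. Hence it satisfies Consistency and Finite Conjunction, its spread is at most two, and it fixes every finite conjunction of statements. The model passes the $k$-test for every $k$. Yet $\{\infty\}=\bigcap_n\neg B(\{n\})\in\T_i$ and $B(\{\infty\})=\emptyset$.
\end{exa}

By Example \ref{ex:ultra}, Countable Conjunction in \cite[Theorem 1]{F21} cannot simply be replaced by Finite Conjunction. By Theorem \ref{thm:main}, every counterexample to that replacement has a state at which each player's beliefs contain a free ultrafilter.

\section{Which Probability Thresholds Make the $k$-Test Valid?}\label{sec:prob}

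In a $(p_i)$-belief model, Theorem \ref{thm:main} applies when $\max_ip_i>2/(k+2)$. This bound is optimal only for $k\leq2$. Define
\[
\pi_1=\frac23,\qquad \pi_2=\frac12,\qquad \pi_k=\frac{2}{k+3}\quad(k\geq3).
\]

\begin{thm}\label{thm:prob}
Let $k\geq1$ and $(p_i)_{i\in I}\in(0,1]^I$, and put $p=\max_ip_i$.
\begin{enumerate}
\item If $p>\pi_k$, then in every $(p_i)$-belief model the players are commonly certain of the model if and only if it passes the $k$-test. In that case, every event in $\T$ is a union of $k$-conjunctions, and $C=B_I$.
\item If $p\leq\pi_k$, then some finite $(p_i)$-belief model passes the $k$-test although the players are not commonly certain of it.
\end{enumerate}
\end{thm}

The smallest order of a test that is valid in all $(p_i)$-belief models is therefore
\[
k(p)=\begin{cases}
1 & \text{if } p>2/3,\\
2 & \text{if } 1/2<p\leq2/3,\\
\max\{3,\lfloor2/p\rfloor-2\} & \text{if } 0<p\leq1/2.
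\end{cases}
\]
It depends neither on the number of players nor on their lower thresholds.

The change at $k=3$ arises as follows. At a state that is not $k$-reducible, the player believes one event for each edge of the complete graph on $k+2$ vertices. This alone forces $p\leq2/(k+2)$. If also $p>2/(k+3)$, then at the states that are to be excluded she lacks the probability needed to keep all of these beliefs. The beliefs she gives up determine $k+1$ disjoint sets of edges. For $k\geq3$, the complete graph has no room for these sets.

\begin{rmk}
The proofs of Part (1) of both theorems use only two properties of the family of statements: it is closed under complements, and it contains every $B_i(E)$. They remain valid for any larger family of events that is closed under complements, with $\T$ the $\sigma$-algebra it generates. In particular, one may add the events $\{\omega\mid\tau_j(\omega)(E)\geq q\}$ and their complements, for all $j$, $E$, and $q$. Suppose that $\max_ip_i>2/3$ and that each of these events is common $(p_i)$-belief whenever it is true. Then the same holds for every event in the $\sigma$-algebra generated by the probabilistic types $(\tau_j)_{j\in I}$.
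\end{rmk}

\appendix
\section{Proofs}

\subsection{Section \ref{sec:frame}}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
All beliefs in this proof are those of $i$ at $\omega$.

(1) The pairwise unions of three disjoint events have an empty intersection. Conversely, let $E_1,E_2,E_3$ be believed events with an empty intersection. The events $A_1=\neg E_1$, $A_2=E_1\setminus E_2$, and $A_3=E_1\cap E_2$ partition $\Omega$, and $A_a\cap E_a=\emptyset$. The union of any two of them thus contains some $E_a$ and is believed. Finally, if $s_i(\omega)\geq4$, then two disjoint events $A_1\cup A_2$ and $A_3\cup A_4$ are believed. By monotonicity, Consistency fails.

(2) Suppose that $(A_n)$ and $\U$ witness a failure of tameness. The events $\bigcup_{n\geq m}A_n$ are believed and decrease to $\emptyset$, so (a) fails.

Next suppose that $\mathcal W=\{S\mid\omega\in B_i(A_S)\}$, which contains $\U$, has the Baire property. We use standard facts about category \cite[Section 8]{Kechris}. If $\mathcal W$ is not comeager, its complement is comeager in a basic open set $O$ that fixes finitely many coordinates. Flipping all the other coordinates is a homeomorphism $\varphi$ of $O$. Hence $S,\varphi(S)\notin\mathcal W$ for some $S$. But $S\cup\varphi(S)$ is cofinite, so one of the two sets is in $\U$, a contradiction.

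Thus $\mathcal W$ is comeager. For $m\geq2$ and $j\leq m$, the map $f\mapsto f^{-1}(\{j\})$ from $\{1,\dots,m\}^{\N}$ to $2^{\N}$ is continuous and open, so the preimage of $\mathcal W$ is comeager. Some $f$ therefore has all $m$ fibers in $\mathcal W$. This gives $m$ disjoint believed events for every $m$. The spread is infinite, and (b) fails.

(3) Among $n\geq2$ disjoint events, the two least probable have total probability at most $2/n$. This bounds the spread. Countable additivity and $p_i>0$ give condition (2a).
\end{proof}

\subsection{Section \ref{sec:short}}

The following construction is used for both theorems. Suppose that the model passes the $k$-test and that $\omega$ is not $k$-reducible. Let $K=\{1,\dots,k+1\}$ and $V=\{0\}\cup K$. Choose statements $(D_a)_{a\in K}$, false at $\omega$, such that $D=\bigcup_{a\in K}D_a$ is not $k$-excluded at $\omega$. Partition $\Omega$ into
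\[
A_0=\neg D,\qquad A_a=D_a\setminus\bigcup_{c\in K,\,c<a}D_c\quad(a\in K).
\]
An \emph{edge} is a two-element subset of $V$. Attach an event to each edge by setting, for distinct $a,b\in K$,
\[
P_{0a}=\Omega\setminus\bigcup_{c\in K\setminus\{a\}}D_c,\qquad
P_{ab}=(D_a\cup D_b)\setminus\bigcup_{c\in K\setminus\{a,b\}}D_c.
\]

\begin{lem}\label{lem:edges}
For every edge $e=\{a,b\}\subseteq V$:
\begin{enumerate}
\item $P_e\subseteq A_a\cup A_b$, and $P_e\cap D_c=\emptyset$ for all $c\in K\setminus e$;
\item every player believes $P_e$ at $\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) follows from the definitions. The event $P_{0a}$ is a $k$-conjunction that is true at $\omega$, so everybody believes it there. For $a,b\in K$, the event $P_{ab}$ is a union of two $k$-conjunctions, so it is evident. Suppose that $i$ does not believe it at $\omega$. By \eqref{eq:absorb}, $D$ is then covered by the false statement $B_i(P_{ab})$ and the $k-1$ statements $D_c$ with $c\neq a,b$. This contradicts the choice of $D$.
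\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
If $\omega$ is not $k$-reducible, then by Lemma \ref{lem:edges} every player believes the union of any two of the $k+2$ disjoint events $(A_a)_{a\in V}$. Every player's spread at $\omega$ is then at least $k+2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:countable}]
By induction, every finite union of statements false at a state is $k$-excluded there. Taking complements, every finite conjunction of statements is a union of $k$-conjunctions. It is therefore evident by (E2).

Fix $\omega$ and a sequence $(D_n)_{n\in\N}$ of statements false at $\omega$. We claim that $\bigcup_nD_n$ is $k$-excluded at $\omega$. The disjoint events $A_n=D_n\setminus\bigcup_{m<n}D_m$ are finite conjunctions, so $A_S$ is evident for every $S\subseteq\N$. Let
\[
\mathcal J=\{S\subseteq\N\mid A_S\text{ is $k$-excluded at }\omega\}.
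\]
By the first paragraph, $\mathcal J$ is closed under subsets and finite unions, and it contains the finite sets. By \eqref{eq:absorb},
\begin{equation}\label{eq:positive}
S\notin\mathcal J\quad\Longrightarrow\quad\omega\in B_I(A_S).
\end{equation}

Suppose that $\N\notin\mathcal J$. Some player has finite spread at $\omega$, so \eqref{eq:positive} bounds the size of families of pairwise disjoint sets outside $\mathcal J$. Take such a family of maximum size, and let $S_0$ be a member. For every $S\subseteq\N$, at least one of $S_0\cap S$ and $S_0\setminus S$ lies in $\mathcal J$, by maximality. They cannot both lie in $\mathcal J$, because $S_0\notin\mathcal J$. Hence
\[
\U=\{S\subseteq\N\mid S_0\setminus S\in\mathcal J\}
\]
is a free ultrafilter that is disjoint from $\mathcal J$. By \eqref{eq:positive}, no player is tame at $\omega$. This contradiction proves the claim.

Now let $\omega\in F\in\T$. The event $F$ belongs to the $\sigma$-algebra generated by a sequence of statements $(D_n)$. Passing to complements where necessary, assume that all are false at $\omega$. A state outside $\bigcup_nD_n$ agrees with $\omega$ on every $D_n$, and so it belongs to $F$. By the claim, $\neg F$ is $k$-excluded at $\omega$. Equivalently, $\omega\in G\subseteq F$ for some $k$-conjunction $G$.
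\end{proof}

\subsection{Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Common certainty implies the $k$-test because $k$-conjunctions belong to $\T$. Conversely, assume the $k$-test. By Propositions \ref{prop:finite} and \ref{prop:countable}, every event in $\T$ is a union of $k$-conjunctions. Common certainty follows from (E2) and (E1). In particular, $B_I(E)\in\T$ is evident, so $C(E)=B_I(E)$. Part (2) is proved in Examples \ref{ex:finite} and \ref{ex:ultra}.
\end{proof}

\subsection{Section \ref{sec:prob}}

\begin{proof}[Proof of Theorem \ref{thm:prob}\,(1)]
Choose $i$ with $p_i=p$, and write $B=B_i$ and $\tau=\tau_i$. This player is tame and has spread at most $2/p$ at every state. If $k\leq2$, then $2/p<k+2$ and Theorem \ref{thm:main} applies.

Let $k\geq3$, so that
\begin{equation}\label{eq:budget}
(k+3)\,p/2>1.
\end{equation}
Assume the $k$-test. It suffices to show that every state is $k$-reducible, because the conclusions then follow from Proposition \ref{prop:countable} as in the proof of Theorem \ref{thm:main}. Suppose that $\omega$ is not $k$-reducible. Use the notation of Lemma \ref{lem:edges}, and put $\mu=\tau(\omega)$. The words ``true,'' ``false,'' and ``excluded'' refer to $\omega$.

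\medskip\noindent\emph{Step 1: a packing inequality.}
Let $S\subseteq V$ with $|S|\geq2$, and let $P_S$ be the union of the events $P_e$ over the edges $e\subseteq S$. If $|S|$ is even, a \emph{pairing} of $S$ is a perfect matching of $S$. If $|S|$ is odd, it consists of the three edges of a triangle in $S$ and a perfect matching of the remaining vertices.

If a probability $\nu$ satisfies $\nu(P_e)\geq p$ for all edges $e$ of some pairing of $S$, then
\begin{equation}\label{eq:pack}
\nu(P_S)\geq|S|\,p/2.
\end{equation}
To see this, give weight $w_e=1/2$ to the edges of the triangle, if there is one, and weight $w_e=1$ to the other edges of the pairing. The weights sum to $1$ at each vertex of $S$ and to $|S|/2$ in total. By Lemma \ref{lem:edges}, a state in $A_a$ can lie in $P_e$ only if $a\in e$. Hence $\sum_ew_e\mathbf 1_{P_e}\leq\mathbf 1_{P_S}$, and integration gives \eqref{eq:pack}. By the same lemma, \eqref{eq:pack} holds for $\nu=\mu$ and every such $S$.

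\medskip
For $b\in K$ and a statement $L$, put
\[
G_b(L)=P_{0b}\setminus(D_b\setminus L),
\]
and call $L$ \emph{$b$-dominant} if $\mu(G_b(L))\geq p$.

\medskip\noindent\emph{Step 2: if $L$ is $b$-dominant and $c\in K\setminus\{b\}$, then $F=D_c\cup(D_b\setminus L)$ lies in a single false statement.}
Let $S=K\setminus\{b,c\}$, which has $k-1\geq2$ elements. By Lemma \ref{lem:edges}\,(1), the events $F$, $G_b(L)$, and $P_S$ are pairwise disjoint. By \eqref{eq:pack} and \eqref{eq:budget},
\[
\mu(F)\leq1-p-(k-1)p/2<p.
\]
The event $F$ is a union of $2$-conjunctions, so it is evident and \eqref{eq:absorb} applies.

\medskip\noindent\emph{Step 3: for each $b\in K$ and each statement $L$, either $L$ or $\neg L$ is $b$-dominant.}
Choose distinct $c,d\in K\setminus\{b\}$ and put
\[
F_1=\bigl(D_c\cup(D_b\setminus L)\bigr)\setminus D_d,\qquad
F_2=\bigl(D_d\cup(D_b\cap L)\bigr)\setminus D_c.
\]
These events are disjoint. They are unions of $3$-conjunctions, so they are evident. Both are disjoint from $P_S$ for $S=V\setminus\{b,c,d\}$, which has $k-1$ elements. Hence
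\[
\mu(F_1)+\mu(F_2)\leq1-(k-1)p/2<2p.
\]
Suppose that $\mu(F_1)<p$. Then
\[
G=\neg B(F_1)\cap\bigcap_{a\in K\setminus\{b,c\}}\neg D_a
\]
is a true $k$-conjunction, so $\mu(G)\geq p$. A state in $G$ lies outside $F_1$ and outside $D_d$, and hence outside $D_c\cup(D_b\setminus L)$. Thus $G\subseteq G_b(L)$, and $L$ is $b$-dominant. Symmetrically, $\mu(F_2)<p$ makes $\neg L$ $b$-dominant.

\medskip
For $b\in K$, let $H_b$ be the set of edges $e\subseteq V\setminus\{b\}$ for which $\neg B(P_e)$ is $b$-dominant.

\medskip\noindent\emph{Step 4: the sets $H_b$ are pairwise disjoint.}
Suppose that $e\in H_a\cap H_b$ with $a\neq b$. The statement $N=\neg B(P_e)$ is false by Lemma \ref{lem:edges}. Since $|K|\geq4$, there are distinct $c,d\in K\setminus\{a,b\}$. By Step 2, each of $D_c\cup(D_a\setminus N)$ and $D_d\cup(D_b\setminus N)$ lies in a false statement. These two statements and $N$ cover $D_a\cup D_b\cup D_c\cup D_d$. Adding the other $k-3$ members of $(D_f)_{f\in K}$ shows that $D$ is $k$-excluded, a contradiction.

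\medskip\noindent\emph{Step 5: $H_b$ meets every pairing of $V\setminus\{b\}$.}
Such a pairing has $r$ edges, where $r=(k+1)/2$ for odd $k$ and $r=(k+4)/2$ for even $k$. In both cases $r\leq k$, because $k\geq3$.

Suppose that none of its edges $e_1,\dots,e_r$ is in $H_b$. By Step 3, each $L_j=B(P_{e_j})$ is $b$-dominant. Choose distinct $c_1,\dots,c_r\in K\setminus\{b\}$. By Step 2, each $D_{c_j}\cup(D_b\setminus L_j)$ lies in a false statement. These $r$ statements, together with the $k-r$ statements $D_c$ with $c\notin\{b,c_1,\dots,c_r\}$, cover $D\setminus(D_b\cap\bigcap_jL_j)$. Since $D$ is not $k$-excluded, there is a state $x\in D_b\cap\bigcap_jL_j$.

Put $\nu=\tau(x)$. The statement $D_b$ is evident, so $\nu(D_b)\geq p$. Also $\nu(P_{e_j})\geq p$ for every $j$, so \eqref{eq:pack} gives $\nu(P_{V\setminus\{b\}})\geq(k+1)p/2$. The events $D_b$ and $P_{V\setminus\{b\}}$ are disjoint, which contradicts \eqref{eq:budget}.

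\medskip\noindent\emph{Step 6: counting edges.}
By symmetry, a uniformly chosen pairing of $V\setminus\{b\}$ contains any given edge of that set with probability $r/\binom{k+1}{2}$. Step 5 therefore gives $|H_b|\geq\binom{k+1}{2}/r$. Step 4 gives $\sum_{b\in K}|H_b|\leq\binom{k+2}{2}$. Together they yield
\[
k(k+1)\leq r(k+2).
\]
For odd $k$, this says $k\leq2$. For even $k$, it says $k^2-4k-8\leq0$, which fails for $k\geq6$. Only $k=4$ remains.

For $k=4$, the bound $|H_b|\geq10/4$ gives each of the five sets $H_b$ at least three edges. They therefore have exactly three each, and they partition the fifteen edges on $V$. A pairing of five vertices consists of the edges inside the classes of a split into three and two vertices. A three-edge graph on five vertices that is not a triangle is, apart from isolated vertices, a three-edge path, a three-edge star, or a two-edge path with a disjoint edge. Each of these has a split into three and two vertices with no edge inside either class, so it misses a pairing. By Step 5, every $H_b$ is a triangle. But an edge-disjoint union of triangles has even degrees, whereas every vertex of the complete graph on $V$ has degree five. This contradiction completes the proof.
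\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}\,(2)]
The sequence $(\pi_m)$ decreases to zero. Let $m\geq k$ be the largest index with $p\leq\pi_m$. Then $p>\pi_{m+1}\geq1/(m+2)$. It suffices to construct a counterexample that passes the $m$-test.

Let $\Omega=\{0,1,\dots,m+1\}$, with every subset an event. Write $u$ for the uniform probability and $\delta_a$ for the point mass at $a$. A player with $p_j\leq1/(m+2)$ has $\tau_j\equiv u$. She believes every non-empty event at every state, and her only statements are $\emptyset$ and $\Omega$.

Every other player has $1/(m+2)<p_j\leq\pi_m\leq2/(m+2)$, and there is at least one such player. Give her $\tau_j(0)=u$ and, for $a\neq0$,
\[
\tau_j(a)=\begin{cases}
\delta_a & \text{if } m=1,\\[2pt]
\frac12\delta_a+\frac14\delta_0+\frac14\delta_{a^+} & \text{if } m=2,\\[2pt]
\frac1{m+3}\delta_a+\frac{m+2}{m+3}u & \text{if } m\geq3,
\end{cases}
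\]
where $1^+=2$, $2^+=3$, and $3^+=1$. Her beliefs have three properties.
\begin{enumerate}
\item[(a)] At $0$, she believes $E$ if and only if $|E|\geq2$.
\item[(b)] At $a\neq0$, she believes $\{a\}$ and no other singleton.
\item[(c)] If $|E|\geq2$, then $B_j(E)$ omits at most one state.
\end{enumerate}
Properties (a) and (b) follow from the bounds on $p_j$. For (c), it suffices to consider $|E|=2$. If $m=1$, then $E\subseteq B_j(E)$ and there are only three states. If $m=2$, a pair $\{a,b\}$ of non-zero states is believed at $0$, $a$, and $b$, while $\{0,a^+\}$ is believed at $0$, $a$, and $a^+$. If $m\geq3$, every pair has probability at least $2/(m+3)$ at every state.

By (a) and (b), the only event that is not evident is $\{0\}$. By (a)--(c), every statement that is true at $0$ omits at most one state. An $m$-conjunction containing $0$ thus has at least two states, and the model passes the $m$-test. However, for a player $j$ with $p_j=p$, the event $\{0\}=\bigcap_{a\neq0}\neg B_j(\{a\})$ belongs to $\T_j$. Hence common certainty fails.
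\end{proof}

\begin{thebibliography}{99}

\bibitem{Aumann76} R. J. Aumann (1976): \emph{Agreeing to Disagree}. The Annals of Statistics 4(6), pp.\ 1236--1239.

\bibitem{Aumann99} R. J. Aumann (1999): \emph{Interactive Epistemology I, II}. International Journal of Game Theory 28(3), pp.\ 263--300, 301--314.

\bibitem{F19} S. Fukuda (2019): \emph{Epistemic Foundations for Set-algebraic Representations of Knowledge}. Journal of Mathematical Economics 84, pp.\ 73--82.

\bibitem{F21} S. Fukuda (2021): \emph{Are the Players in an Interactive Belief Model Meta-certain of the Model Itself? (Extended Abstract)}. Proceedings of TARK 2021, arXiv:2106.11500.

\bibitem{F25} S. Fukuda (2025): \emph{Are the Players in an Interactive Belief Model Meta-certain of the Model Itself?} Economic Theory 80, pp.\ 1295 ff.

\bibitem{Gilboa} I. Gilboa (1988): \emph{Information and Meta-Information}. Proceedings of the 2nd Conference on Theoretical Aspects of Reasoning about Knowledge, pp.\ 227--243.

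\bibitem{Kechris} A. S. Kechris (1995): \emph{Classical Descriptive Set Theory}. Springer.

\bibitem{KGR} D. Klein, N. Gratzl \& O. Roy (2015): \emph{Introspection, Normality and Agglomeration}. In: Logic, Rationality, and Interaction, Springer, doi:10.1007/978-3-662-48561-3\_16.

\bibitem{Kyburg} H. E. Kyburg (1961): \emph{Probability and the Logic of Rational Belief}. Wesleyan University Press.

\bibitem{MS} D. Monderer \& D. Samet (1989): \emph{Approximating Common Knowledge with Common Beliefs}. Games and Economic Behavior 1(2), pp.\ 170--190.

\bibitem{Samet97} D. Samet (1997): \emph{On the Triviality of High-Order Probabilistic Beliefs}. Working paper.

\bibitem{Samet10} D. Samet (2010): \emph{S5 Knowledge without Partitions}. Synthese 172, pp.\ 145--155.

\bibitem{Sierpinski} W. Sierpi\'nski (1938): \emph{Fonctions additives non compl\`etement additives et fonctions non mesurables}. Fundamenta Mathematicae 30, pp.\ 96--99.

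\end{thebibliography}

\end{document}
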